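# THE MOST LIKELY ALIGNMENT CAN BE SUPERPOLYNOMIALLY WORSE THAN A LEARNED ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare two ways of aligning a score with a noisy recording when the generative model is known exactly. The model is a left-to-right hidden Markov model with i.i.d. geometric note durations and independent exponential band energies, one band per note, at signal-to-noise ratio $\rho$. We prove that for small $\rho$ and long pieces the most likely (Viterbi) alignment has mean onset error at least $\exp(\rho^{-1/200}/2)$ with high probability. A linear alignment function with two features has expected error $O(\rho^{-2})$ on pieces of every length, and this order is optimal for small $\rho$ and long pieces. Its one tuning parameter can be selected from aligned examples. The proof treats the true alignment as a rough defect in last passage percolation, and shows that the best path fails to follow the defect up to stretched exponential lengths.

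## 1. INTRODUCTION

An alignment system receives a score and a recording and must find the onset of each note. The generative method fits a hidden Markov model (HMM) and returns the most likely state sequence. Shalev-Shwartz, Keshet and Singer [15] proposed instead to maximize a linear score whose weights are chosen for the onset error itself. Their method was more accurate in their experiments. Their generative baseline sometimes erred by more than ten seconds, and they attributed its instability to local maxima of the EM algorithm.

This leaves a basic question open. Suppose that the generative model is correct and its parameters are known. How much can still be gained by replacing the log-likelihood with a score chosen for the task?

We show that the gain can exceed every polynomial. We use a simple HMM with geometric note durations and a separate exponential energy feature for each note. At a small signal-to-noise ratio $\rho$, the best possible error on long pieces has order $\rho^{-2}$, and a linear alignment function attains this order. Our main result, Thm. 4, is that the most likely alignment under the true model has error at least $\exp(\rho^{-1/200}/2)$ on long pieces. Over a wide range of shorter lengths it is worse than ignoring the recording.

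The scaling behind this is as follows. Over $\ell$ frames, the best path through pure noise wanders by about $\ell^{2/3}$, so it meets the true path about $\ell^{1/3}$ times. The signal adds about $\rho\ell^{1/3}$ to its score, while competing paths differ by about $\ell^{1/3}$. The ratio stays near $\rho$ as $\ell$ grows. In contrast, summing the energies over a strip of width $\sqrt\ell$ gives signal $\rho\ell$ against noise $\ell^{3/4}$. The main difficulty is that the signal attracts the best path slightly at every scale, and these effects compound.

The failure lies in the decoding rule, since posterior medians under the true model are optimal for onset error. The results are asymptotic, and our HMM is simpler than the baseline of [15].

**Related work** Training alignment functions directly for the task loss was developed further in [13]. It is well known that the Viterbi path need not minimize pointwise risk; see [11, 12]. Hwa and Lässig [9] gave a physical scaling theory of biological sequence alignment as pinning by a hidden path. Kim and Lamacraft [10] studied the inference of a random walk from noisy images as a planted directed polymer. Second moment bounds for hidden paths, which we use in Thm. 3, appear in [1].

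The closest rigorous results concern the slow bond problem, in which a straight line of weights is slightly increased. Basu, Sidoravicius and Sly [4] proved that every increase eventually pins the best path. Sarkar, Sly and Zhang [14] proved that the gain per step is smaller than every power of the increase, and expected their method to give a quasipolynomial bound at its limit. We treat a random curve, bound the position of the best path, and reach stretched exponential lengths. Our comparison with two independent random walks comes from [2], and the local agreement of nearby directions comes from [3]. The counting in Lemma 9 adapts an argument of [14]. The main new tool is Proposition 7, whose loss is polylogarithmic in total over all scales.

## 2. PROBLEM SETTING

Fix $q\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line.

A score has $k$ notes, numbered $0,\dots,k-1$, with nominal start times $\lfloor i/q\rfloor$. The actual start times satisfy $y_0=0$ and $y_{i+1}=y_i+d_i$. The durations are independent, with $\Pr[d_i=d]=q(1-q)^{d-1}$ for $d\ge1$. The recording has $T=y_k$ frames, numbered from $0$.

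For each frame $t$ and note $i$ we observe an energy $x_{t,i}$. Given $\bar y$, these variables are independent and exponential, with

$$\mathbb E[x_{t,i}\mid\bar y]=\begin{cases}1+\rho&\text{if }y_i\le t<y_{i+1},\\ 1&\text{otherwise,}\end{cases}\qquad 0<\rho\le1 .$$

This is the law of the energy in a Fourier bin when signal and noise are complex Gaussian. Giving each note its own band is an idealization that excludes repeated pitches.

An alignment function $f$ maps the array $\bar{\mathbf x}$, whose dimensions reveal $k$ and $T$, to predicted start times. As in [15], the cost and the risk are

$$\gamma(\bar y,\bar y')=\frac1k\sum_{i<k}|y_i-y_i'|,\qquad \mathrm{risk}(f)=\mathbb E\,\gamma(\bar y,f(\bar{\mathbf x})).$$

Returning the nominal times has risk $O(\sqrt k)$.

Secs. 3 and 4 state the results for the two methods. Sec. 5 studies optimal paths in pure noise, and Sec. 6 uses this to prove the main theorem. Sec. 7 proves the results of Sec. 3.

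## 3. A DISCRIMINATIVE ALIGNMENT FUNCTION

Let $\kappa$ be a large integer depending only on $q$. For an integer $j\ge1$ put

$$N=4^j,\qquad W=\kappa2^j,\qquad \lambda=8\sqrt{NW}.$$

Divide the notes into $B=\lfloor k/N\rfloor$ consecutive blocks of $N$ notes. A candidate alignment gives block $b$ an integer offset $z_b$, and predicts $y'_i=\lfloor i/q\rfloor+Wz_b$ for its notes. We set $z_0=0$, and leftover notes use $z_B$. The two features are

$$\phi_1=\sum_{i<BN}\ \sum_{\substack{0\le t<T\\|t-y_i'|\le W}}(x_{t,i}-1),\qquad \phi_2=\sum_{b=1}^B|z_b-z_{b-1}| .$$

Thus $\phi_1$ measures the smoothed energy around the proposed onsets, and $\phi_2$ measures departures from the nominal tempo. The function $f_j$ returns a candidate that maximizes $\phi_1-\lambda\phi_2$. It is computed by dynamic programming over the offsets. Its output may be sorted and clipped to the recording without increasing the cost.

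**Theorem 1.** *For every $\rho\in(0,1]$ there is a $j$ with $2^j\le C\rho^{-2}$ such that $\mathrm{risk}(f_j)\le C\rho^{-2}$ for every $k$.*

The index $j$ can be learned. Suppose we are given $m$ independent aligned pieces, a bound $J$, and $\beta\in(0,1/3)$. For each $j\le J$, find the least threshold that the cost of $f_j$ exceeds on at most $2\beta m$ pieces. Select the index with the lowest threshold.

**Corollary 2.** *Suppose that $2^J\ge C\rho^{-2}$ and $m\ge\ln(2J/\delta)/(2\beta^2)$. With probability at least $1-\delta$ over the training set, the selected function has cost at most $C\rho^{-2}/\beta$ on a new piece with probability at least $1-3\beta$.*

The next theorem shows that the order $\rho^{-2}$ cannot be improved.

**Theorem 3.** *If $\rho\le c$ and $k\ge\rho^{-4}$, every alignment function has risk at least $c\rho^{-2}$.*

## 4. THE GENERATIVE ALIGNMENT FUNCTION

All alignments of $k$ notes to $T$ frames have prior probability $q^k(1-q)^{T-k}$. The log-likelihood ratio of an energy is an increasing affine function of that energy. The most likely alignment is therefore

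$$f_{\rm Vit}(\bar{\mathbf x})=\operatorname*{argmax}_{0=y'_0<\dots<y'_k=T}\ \sum_{i<k}\ \sum_{y_i'\le t<y'_{i+1}}x_{t,i}. \tag{1}$$

This rule does not involve the values of $q$ and $\rho$, so better estimates of them cannot improve it.

**Theorem 4.** *Let $n=\min\{k,\lfloor\exp(\rho^{-1/200})\rfloor\}$ and suppose that $n\ge C$. With probability at least $1-C/(\ln n)^2$,*

$$\gamma(\bar y,f_{\rm Vit}(\bar{\mathbf x}))\ \ge\ \frac{c\,n^{2/3}}{(\ln n)^{10}} .$$

*In particular, if $\rho\le c$ and $k\ge\exp(\rho^{-1/200})$, then $\mathrm{risk}(f_{\rm Vit})\ge\exp(\rho^{-1/200}/2)$.*

In words, on long pieces the risk of the most likely alignment is stretched exponential in the optimal risk. For $C\le k\le\exp(\rho^{-1/200})$ it is at least $k^{2/3}$ up to logarithmic factors, which exceeds the risk of the nominal times.

## 5. OPTIMAL PATHS IN PURE NOISE

Identify the pair $(t,i)$ with the vertex $(t-i,i)\in\mathbb Z^2$. A vertex $v$ then has *time* $v_1+v_2$ and *row* $v_2$. An alignment becomes an up-right path, and its vertical steps are the onsets.

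Let $\omega$ be an *environment* of independent mean-one exponential weights on $\mathbb Z^2$. Write $\omega(\pi)$ for the total weight of a path, and $L(v,v')$ for the largest weight of a path from $v$ to $v'$. A maximizing path is a *geodesic*.

### 5.1. Known facts

Let $\mathbf d(\theta)$ be the vector with coordinate sum one that is proportional to $((\zeta+\theta)^2,(1-\zeta-\theta)^2)$. Here $\zeta\in(0,1)$ is chosen so that $\mathbf d(0)=(1-q,q)$. We only use $|\theta|\le c$, where the second coordinate of $\mathbf d(\theta)$ has derivative at most $-c$.

For each fixed $\theta$, almost surely every vertex $v$ has semi-infinite geodesics $\Gamma^\theta_\pm(v)$ in the directions $\pm\mathbf d(\theta)$. The *Busemann functions* are

$$B_+^\theta(v,v')=\lim_p\,[L(v,p)-L(v',p)],\qquad B_-^\theta(v,v')=\lim_p\,[L(p,v')-L(p,v)],$$

where $p$ tends to infinity in direction $\mathbf d(\theta)$ and $-\mathbf d(\theta)$, respectively. A half-turn of the lattice exchanges the two cases. We use four published facts. The tail bounds are stated more weakly than in the sources.

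**(F1)** [8, Sec. 2] Busemann functions are additive and stationary. Their increments along a row are independent exponentials of rate $\zeta+\theta$, and each increment is nonincreasing in $\theta$. They bound passage times (with one endpoint omitted) from above, with equality along their geodesics. This gives

$$\begin{aligned}B_+^\theta(v',v)&\ge L(v',p)-L(v,p)&&\text{if }p\in\Gamma_+^\theta(v),\ v'\le p,\\ B_-^\theta(v',v)&\le L(p,v)-L(p,v')&&\text{if }p\in\Gamma_-^\theta(v),\ p\le v'.\end{aligned}\tag{2}$$

**(F2)** [7, Thm. 3.1] After $\ell$ steps, $\Gamma^\theta_\pm(v)$ is within $r\ell^{2/3}$ of $v\pm\ell\,\mathbf d(\theta)$, except with probability $Ce^{-cr}$.

**(F3)** [5, 6] Let $o\in\mathbb Z^2$ be within distance one of $\ell\,\mathbf d(0)$, where $\ell\ge1$, and let $|\theta|\le\ell^{-1/3}$. Then $B^\theta_\pm(v,v+o)$ is within $r\ell^{1/3}$ of its mean, except with probability $C\ell e^{-cr}$.

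**(F4)** [8, Sec. 3 and App. B] Let $\theta>0$, and let $I^{\pm\theta}_u$ be the increment of $B_-^{\pm\theta}$ on the edge from $u-1$ to $u$ of a fixed row. These two sequences have the joint law of the service and interdeparture times of a stationary queue,

$$I_u^{-\theta}=I_u^\theta+(A_u-Q_{u-1})^+,\qquad Q_u=I_u^\theta+(Q_{u-1}-A_u)^+ .\tag{3}$$

The interarrival times $A_u$ are independent exponentials of rate $\zeta-\theta$, independent of the service times. The three objects $(I^{-\theta}_u)_{u\le0}$, $Q_0$ and $(I_u^\theta)_{u\ge1}$ are independent, and $Q_0$ is exponential of rate $2\theta$.

From now on $n$ is large and $\Lambda=\lceil A\ln n\rceil$. An event is *negligible* if its probability is at most $n^Ce^{-c\Lambda}$, with $c,C$ independent of $A$. A union of polynomially many such events is negligible. We fix $A$ so that all negligible events below have probability at most $n^{-10}$.

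### 5.2. One scale

For $u\in\mathbb Z$ let $U^\theta(u)=B_-^\theta((0,0),(u,0))$ and $V^\theta(u)=B_+^\theta((0,1),(u,1))$. These depend on disjoint half-planes. For $\theta>0$ define

$$S^\theta(u)=\min_{\alpha,\alpha'\in\{-\theta,\theta\}}[U^\alpha(u)-V^{\alpha'}(u)]=\begin{cases}U^\theta(u)-V^{-\theta}(u)&u\ge0,\\ U^{-\theta}(u)-V^\theta(u)&u<0.\end{cases}$$

We will use $S^\theta(u)$ as a lower bound on the gain from moving an onset by $u$ frames. We write $S_v^\theta$ when the origin is moved to $v$.

Let $D^\theta(R)$ be the increment of the nondecreasing function $U^{-\theta}-U^\theta+V^{-\theta}-V^\theta$ over $[-R,R]$. By monotonicity,

$$S^{\theta'}(u)\le S^\theta(u)+D^\theta(R)\qquad(0<\theta'\le\theta,\ |u|\le R).\tag{4}$$

**Lemma 5.** *Let $\Lambda\le s\le n$, $0<\theta\le2/s$ and $h\ge1$. Let $E$ be the event that $S^\theta(u)\le h+\Lambda^{-2}\sqrt{|u|}$ for all $|u|\le s^2$. Then $\Pr[E]\le C(h/s)^2$. Moreover, for integers $1\le r\le s$,*

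$$\Pr[E,\ D^\theta(r^2)>0]\le C(h/s)^2\,\Lambda r/s+n^{-10}.$$

*Proof.* By (F4), the two halves of $S^\theta$ are independent random walks. Each step is the difference of independent exponentials of rates $\zeta+\theta$ and $\zeta-\theta$. Its mean is $-\mu$, where $0<\mu\le C/s$.

Let $X$ be one half, and let $\tau$ be the first time it exceeds $g(u)=h+\Lambda^{-2}\sqrt u$. By lack of memory, the overshoot has mean at most $C$. Optional stopping for $X(u)+\mu u$ gives

$$\mathbb E[g(u)-X(u);\,\tau>u]\le h+C+\Lambda^{-2}\,\mathbb E\sqrt{\tau\wedge u}+\mu\,\mathbb E(\tau\wedge u).$$

Both $(-X(u))^+$ and $\mathbf 1\{\tau>u\}$ are decreasing functions of the steps. By Harris's inequality, the left side is at least $c\sqrt u\,\Pr[\tau>u]$.

Put $u_0=\lfloor\epsilon s^2\rfloor$ and $M=\max_{0\le u\le u_0}\sqrt{u+1}\,\Pr[\tau>u]$. Summing tail probabilities in the last display yields

$$M\le Ch+C\Lambda^{-2}(1+\ln u_0)M+C\sqrt\epsilon\,M .$$

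For a small constant $\epsilon$ this gives $M\le Ch$. Hence $\Pr[\tau>u_0]\le Ch/s$, and the first claim follows.

For the second claim, suppose that $I_u^{-\theta}\ne I_u^\theta$ for some $-r^2<u\le r^2$. By Eq. (3) this means $A_u>Q_{u-1}$. The first positive such index, or the last nonpositive one, satisfies respectively

$$Q_0<A_u+\sum_{i=1}^{u-1}(A_i-I_i^\theta)\qquad\text{or}\qquad Q_0=I_u^\theta+\sum_{i=u+1}^0(I_i^\theta-A_i).$$

By Bernstein's inequality, all these expressions are at most $\Lambda r$ outside a negligible event. The same argument applies to the queue length $Q_0'$ associated with $V$. So, outside a negligible event, $D^\theta(r^2)>0$ implies $\min(Q_0,Q_0')\le\Lambda r$. By (F4), the latter event is independent of $S^\theta$ and has probability at most $C\Lambda r/s$. ∎

### 5.3. Many scales

For $j\ge0$ put

$$K=\Lambda^{20},\qquad s_j=K^j,\qquad\theta_j=1/s_j,\qquad h_j=\Lambda^4s_j .$$

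Let $\ell_0=0$ and $\ell_j=(\Lambda^2s_j)^3$ for $j\ge1$. Fix $m\ge1$ with $\ell_m\le n$. We first show that disjoint ranges of scales can be made independent at a small additive cost.

**Lemma 6.** *For $0\le i<j\le m$ there are environments $\omega^{ij}$, each distributed as $\omega$, with the following properties. Environments belonging to disjoint intervals $(i,j]$ are mutually independent. Outside a negligible event, for all $l\in(i,j]$ and $|u|,R\le n$,*

$$S_{ij}^{2\theta_l}(u)\le S^{\theta_l}(u)+h_i,\qquad D^{\theta_l}(R)\le D_{ij}^{2\theta_l}(R)+h_i ,$$

*where $S_{ij}$ and $D_{ij}$ are computed from $\omega^{ij}$.*

*Proof.* Let $o=(\lfloor\ell_i(1-q)/q\rfloor,\ell_i)$. Define $\omega^\circ_v=\omega_{v+o}$ on rows $v_2\ge1$, and $\omega^\circ_v=\omega_{v-o}$ on rows $v_2\le0$. Let $\omega^{ij}$ agree with $\omega^\circ$ on the rows in $(\ell_i-\ell_j,\ell_j-\ell_i]$, and give it fresh independent weights elsewhere. It uses only the rows of $\omega$ in $(\ell_i,\ell_j]\cup(-\ell_j,-\ell_i]$. This proves the independence claim.

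First compare $\omega$ with $\omega^\circ$. They coincide if $i=0$. Otherwise $\theta_l\le(\ell_i/q)^{-1/3}$, so (F3) applies for $\theta=\pm\theta_l$. Outside a negligible event, all the values $B_+^\theta((u,1),(u,1)+o)$ with $|u|\le n$ are within $C\Lambda^3s_i$ of their common mean. By additivity, passing to $\omega^\circ$ changes $V^\theta(u)$ by at most $C\Lambda^3s_i$. The same holds for $U^\theta(u)$. Thus $S^{\theta_l}$ and $D^{\theta_l}$ change by at most $h_i$.

Next compare $\omega^\circ$ with $\omega^{ij}$. Let $v=(u,1)$ and $v'=(u+1,1)$. Consider $\Gamma_+^{2\theta_l}(v)$ in $\omega^{ij}$ and $\Gamma_+^{\theta_l}(v')$ in $\omega^\circ$. We have $\theta_l\ell_j\ge\Lambda^2\ell_j^{2/3}$. By (F2), outside a negligible event these paths exchange order within $\lceil\ell_j/2\rceil$ steps. They therefore share a vertex $p$ in the rows where the two environments agree. Eq. (2) gives

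$$B_+^{2\theta_l}(v,v')[\omega^{ij}]\ \le\ L(v,p)-L(v',p)\ \le\ B_+^{\theta_l}(v,v')[\omega^\circ].$$

In the same way, $B_+^{-\theta_l}(v,v')[\omega^\circ]\le B_+^{-2\theta_l}(v,v')[\omega^{ij}]$, and both inequalities also hold for $B_-$ on row $0$. So the increments at $\pm2\theta_l$ in $\omega^{ij}$ enclose those at $\pm\theta_l$ in $\omega^\circ$. This replacement can only decrease $S$ and increase $D$. ∎

For an edge to be exactly optimal at scale $s$, the walk $S^{1/s}$ must stay below zero, which has probability $O(s^{-2})$. The next proposition shows that allowing a small tolerance at every scale increases this bound by only a polylogarithmic factor.

**Proposition 7.** *Let $\mathcal E_m$ be the event that $S^{\theta_j}(u)\le s_j/K^3$ for all $1\le j\le m$ and $|u|\le s_j^2$. Then $\Pr[\mathcal E_m]\le\Lambda^9K^2/s_m^2$.*

*Proof.* Call a scale $l\ge3$ *bad* if $D^{\theta_l}(s_{l-1}^2)>h_{l-3}$. Scan the scales downward from $l=m$. If $l$ is bad, form the *bad block* $(l-3,l]$ and move to $l-3$. Otherwise mark $l$ and move to $l-1$. Stop when $l\le1$.

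Merge consecutive marked scales into maximal *good blocks* $(i,j]$, and note that these have $i\ge1$. The blocks are disjoint and cover $2,\dots,m$. We show that on $\mathcal E_m$, outside a negligible event, each block forces an unlikely event in its own environment.

*Good blocks.* Let $(i,j]$ be good. If $i+2\le l\le j$ and $s_{l-2}^2<|u|\le s_{l-1}^2$, Eq. (4) gives

$$S^{\theta_j}(u)\le s_l/K^3+h_{l-3}\le\frac{1+\Lambda^4}{K}\sqrt{|u|}\le\Lambda^{-2}\sqrt{|u|}.$$

For $s_{j-1}^2<|u|\le s_j^2$, the same final bound follows directly from $\mathcal E_m$. For $|u|\le s_i^2$, Bernstein's inequality gives $S_{ij}^{2\theta_j}(u)\le h_i$ outside a negligible event. Together with Lemma 6, these bounds give

$$S_{ij}^{2\theta_j}(u)\le2h_i+\Lambda^{-2}\sqrt{|u|}\qquad\text{for all }|u|\le s_j^2 .$$

By Lemma 5, this event has probability at most $C\Lambda^8K^{-2(j-i)}$. The prefactor does not depend on the length of the block.

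*Bad blocks.* Let $(i,j]$ be bad, so that $i=j-3$ and $s_j/K^3\le h_i$. Lemma 6 gives

$$S_{ij}^{2\theta_j}(u)\le2h_i\ \text{ for all }|u|\le s_j^2,\qquad\text{and}\qquad D_{ij}^{2\theta_j}(s_{j-1}^2)>0 .$$

By Lemma 5, this event has probability at most $C\Lambda^9K^{-1}\cdot K^{-2(j-i)}$.

For a fixed pattern of blocks, these events are independent. At most $m^b$ patterns have $b$ bad blocks, and each such pattern has at most $b+1$ good blocks. Since $m\le\Lambda$,

$$\Pr[\mathcal E_m]\le n^{-10}+C\Lambda^8K^{-2(m-1)}\sum_{b\ge0}\Big(\frac{C\Lambda^{18}}K\Big)^b\le\frac{\Lambda^9K^2}{s_m^2}.\qquad∎$$

## 6. ANALYSIS OF THE GENERATIVE METHOD

Fix a window of at most $n$ consecutive times and an up-right path $\psi$ over that window. Assume that $\psi$ is *regular*, meaning that its row $i(t)$ satisfies

$$|i(t')-i(t)-q(t'-t)|\le\Lambda|t'-t|^{2/3}$$

for all $t,t'$ in the window. The distance between two paths at a given time is the absolute difference of their rows.

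Let $\pi$ be a path from $v$ to $v'$ within the window. A *visit* is a time at which $\pi$ and $\psi$ coincide. The *span* of $\pi$ is the number of frames from its first visit to its last, inclusive, and is zero if there are no visits. Its *slack* is $L(v,v')-\omega(\pi)$. We call $\pi$ *tame* if every subpath $\pi'$ satisfies

$$\mathrm{slack}(\pi')\le\Lambda^{-63}\,\mathrm{span}(\pi')^{1/3}.\tag{5}$$

We will show that tame paths have few visits. A path with few visits gains little from the signal, and this will force the Viterbi path to be tame.

**Lemma 8.** *Let $s\ge\Lambda$ be an integer with $\ell=(\Lambda^2s)^3\le n$. Outside a negligible event the following holds. Suppose that a tame path takes a vertical step from a vertex $v$ of time $t$. Suppose also that it is within distance $s^2$ of $\psi$ at time $t$, at some time $\le t-\ell$, and at some time $\ge t+\ell$. Then $S_v^{1/s}(u)\le s/K^3$ for all $|u|\le s^2$.*

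*Proof.* There are polynomially many choices of $v$ and $u$, so we may fix them. Translate $v$ to the origin, call the path $\pi$, and put $\theta=1/s$. Suppose that $u>0$, and let

$$\Gamma=\Gamma_+^{-\theta}((u,1)),\qquad\Gamma'=\Gamma_-^\theta((u,0)).$$

For $|\tau|\ge\ell$ we have $\theta|\tau|\ge\Lambda^2|\tau|^{2/3}\ge\Lambda^6s^2$. By (F2) and regularity, outside a negligible event $\Gamma$ is more than $s^2$ rows above $\psi$ at all times $\tau\ge\ell$ of the window. The same holds for $\Gamma'$ at all times $\tau\le-\ell$.

At the starting time of $\Gamma$, the path $\pi$ is not below $\Gamma$. At some time $\ge\ell$ it is below $\Gamma$. Let $p$ be their first common vertex. From the start of $\Gamma$ up to $p$, the path $\pi$ is not below $\Gamma$. It therefore has no visit at a time $\ge\ell$ up to and including $p$.

Going backward along $\Gamma'$ gives a vertex $p'$ with the corresponding property for times $\le-\ell$. The vertex $p'$ lies in a row $\le0$ and $p$ lies in a row $\ge1$. So the subpath $\pi'$ from $p'$ to $p$ contains the step from $(0,0)$ to $(0,1)$, and its span is at most $2\ell$. By Eq. (2),

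$$\begin{aligned}S^\theta(u)&\le[L(p',(u,0))+L((u,1),p)]-[L(p',(0,0))+L((0,1),p)]\\&\le L(p',p)-\omega(\pi')\ \le\ \Lambda^{-63}(2\ell)^{1/3}\ \le\ s/K^3 .\end{aligned}$$

For $u<0$, use $\Gamma_+^\theta((u,1))$ and $\Gamma_-^{-\theta}((u,0))$, and exchange above and below. ∎

For a subinterval $I$ of the window, let $\mathcal N(I)$ be the largest number of visits of a tame path whose times lie in $I$.

**Lemma 9.** *Outside a negligible event, $\mathcal N(I)\le C\Lambda^{95}|I|^{1/3}$ for every $I$.*

*Proof.* *Step 1: a single visit.* For an integer $1\le r\le n$, call a time $t$ *$r$-deep* if some tame path has visits at $t$, at a time $\le t-r$, and at a time $\ge t+r$. We claim that

$$\Pr[t\text{ is }r\text{-deep}]\le\Lambda^{94}r^{-2/3}.\tag{6}$$

This is trivial for $r<\ell_1$. Otherwise choose $m$ with $\ell_m\le r<\ell_{m+1}$, so that $s_m^{-2}\le\Lambda^4K^2r^{-2/3}$. If the path takes a vertical step at time $t$, apply Lemma 8 with $s=s_1,\dots,s_m$. Outside a negligible event, $\mathcal E_m$ then holds at the vertex of $\psi$ of time $t$. By Proposition 7, this has probability at most $\Lambda^{93}r^{-2/3}$.

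A horizontal step is handled by exchanging the coordinates. This replaces $q$ by $1-q$ and preserves regularity and tameness. Eq. (6) follows.

*Step 2: exponential tails.* The variable $\mathcal N(I)$ depends only on the weights with times in $I$. It is monotone in $I$, is subadditive when $I$ is split, and equals one for a single frame. Put $\nu(\ell)=\max_{|I|\le\ell}\mathbb E\,\mathcal N(I)$.

Scan an interval $I$ of length at most $\ell$ from left to right. Close the current piece as soon as its value of $\mathcal N$ reaches $\lceil2\nu(\ell)\rceil$, and start a new piece. Given the past, Markov's inequality shows that another piece is closed with probability at most $1/2$. By subadditivity, for every integer $a\ge1$,

$$\Pr[\mathcal N(I)\ge3a\,\nu(\ell)]\le2^{-a}.\tag{7}$$

*Step 3: the mean.* Let $M\ge2$, and split an interval of length at most $Mr$ into at most $M$ pieces of length at most $r$. Each visit of a tame path is $r$-deep, or is less than $r$ frames from the first or last visit of that path. Visits of the second kind lie in at most four pieces. By Eq. (7), the expected maximum of $\mathcal N$ over the pieces is at most $C\nu(r)\ln M$. Therefore

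$$\nu(Mr)\le M\Lambda^{94}r^{1/3}+C\nu(r)\ln M .$$

Fix a constant $M$ with $C\ln M\le M^{1/3}/2$. Induction over the powers of $M$, followed by monotonicity, gives $\nu(\ell)\le C\Lambda^{94}\ell^{1/3}$. Now apply Eq. (7) with $a=\Lambda$ to all intervals. ∎

**Proof of Theorem 4.** Since $n$ is large, $\rho\le(\ln n)^{-200}\le\Lambda^{-160}$. Put

$$s=\lfloor n^{1/3}/\Lambda^3\rfloor,\qquad\ell=(\Lambda^2s)^3\le n/\Lambda^3,\qquad\Delta=s^2/\Lambda^4 .$$

Write $\hat y_i$ for the Viterbi onsets, and call note $i$ *close* if $|\hat y_i-y_i|\le\Delta$.

Split the notes into consecutive groups of $g=\lfloor qn/2\rfloor$ notes, discarding the remainder. Since $k\ge n$, the groups contain at least $k/2$ notes. Fix a group. Its window consists of its true frames, extended by $\lceil\Delta\rceil+1$ frames on each side within the recording.

By Bernstein's inequality for the durations, outside a negligible event this window has at most $n$ frames and the true path $\psi$ is regular on it. Condition on such a $\bar y$. The observed weights are $(1+\rho)\omega_v$ on $\psi$ and $\omega_v$ elsewhere, where $\omega$ extends to an environment as in Sec. 5.

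*The Viterbi path is tame on the window.* Outside a negligible event, Lemma 9 holds and $\omega_v\le\Lambda$ along $\psi$ in the window. By Eq. (1), each subpath $\pi'$ of the Viterbi path is optimal for the observed weights. Comparing it with the $\omega$-geodesic between its endpoints gives

$$\mathrm{slack}(\pi')\le\rho\Lambda\cdot\#\{\text{visits of }\pi'\}.$$

Suppose that some subpath in the window violates Eq. (5), and let $\pi'$ be a shortest one. It has a visit, and its proper subpaths are tame. Let $I$ run from its first visit to its last. Deleting the last frame of $I$ shows that $\pi'$ has at most $1+\mathcal N(I)$ visits. Hence

$$\mathrm{slack}(\pi')\le\rho\Lambda^{97}|I|^{1/3}\le\Lambda^{-63}|I|^{1/3},$$

which is a contradiction.

*Few notes are close.* Suppose that note $i$ is close and has at least $\ell+1$ close notes of its group on each side. At the onset of a close note, and one frame earlier, the Viterbi path is within distance $\Delta$ of $\psi$. So Lemma 8 applies at $\hat v=(\hat y_i-i,\,i-1)$.

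The corresponding true vertex is $v=(y_i-i,\,i-1)$. It lies in the same row, at horizontal distance at most $\Delta$. By Bernstein's inequality, outside a negligible event the four walks in the definition of $S_v^{1/s}$ stay below $\Lambda\sqrt\Delta=s/\Lambda$ on $[-\Delta,\Delta]$. Moving the origin from $\hat v$ to $v$ therefore gives

$$S_v^{1/s}(u)\le s/K^3+s/\Lambda\le2s/\Lambda\qquad\text{for all }|u|\le s^2/4 .$$

The vertex $v$ is determined by $\bar y$. By Lemma 5, applied at scale $s/2$, this event has probability at most $C\Lambda^{-2}$.

The expected number of close notes in the group is thus at most

$$2(\ell+1)+Cg\Lambda^{-2}+gn^{-10}\le Cg\Lambda^{-2}.$$

Sum over the groups and apply Markov's inequality. With probability at least $1-C\Lambda^{-2}$, the groups contain at most $k/4$ close notes. Then at least $k/4$ notes are not close, and the cost is at least $\Delta/4\ge cn^{2/3}/(\ln n)^{10}$. The bound on the risk follows. ∎

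## 7. ANALYSIS OF THE DISCRIMINATIVE METHOD

**Proof of Theorem 1.** Put $\tau=2/\lambda$ and $\Theta=\tau\rho N=\rho2^{j/2}/(4\sqrt\kappa)$. Choose $j$ so that $25\le\Theta\le50$. Then $W\le C\rho^{-2}$ and $N\ge\kappa^2$. If $k<N$, the function returns the nominal times and has risk $O(\sqrt N)$. So assume that $k\ge N$.

Let $\delta_i=y_i-i/q$, and let $z_b^*$ be an integer nearest to $\delta_{(b-1)N}/W$. Let $T_b\ge N$ be the duration of block $b$, and put

$$R_b=\max_{(b-1)N\le i\le bN}|\delta_i-\delta_{(b-1)N}|,\qquad\chi_b=\mathbf 1\{R_b>W/4\}.$$

Set $z_0^*=R_0=0$. Then $|z^*_{b+1}-z^*_b|\le1+R_b/W$, and the pairs $(R_b,T_b)$ are independent.

For large $\kappa$, both $\mathbb E e^{R_b/\sqrt N}$ and $\mathbb Ee^{400T_b/N}$ are bounded independently of $\kappa$ and $N$, the first by Doob's inequality. In particular, $\mathbb Ee^{4R_b/W}\to1$ and $\mathbb E\chi_b\to0$ as $\kappa\to\infty$. By Hölder's inequality, we can fix $\kappa$ so that

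$$\mathbb E\exp(4R_b/W+100\chi_bT_b/N)\le3 .\tag{8}$$

Suppose that $\chi_b=0$. Then the windows of $\phi_1$ for offset $z_b^*$ contain all the frames of their notes, while those for an offset at distance at least $3$ contain none. For any block, the conditional mean of the score at such a distant offset, minus that at $z_b^*$, is therefore at most $-\rho N+2\rho\chi_bT_b$.

Let $\hat z$ be the maximizer and put $e_b=\hat z_b-z_b^*$. Consider a maximal run $[b_1,b_2]$ of $\ell$ blocks with $|e_b|\ge3$, and let $G=\sum_{b=b_1}^{b_2}|e_b-e_{b-1}|$. The neighbors of the run have $|e_b|\le2$. By the triangle inequality, replacing $\hat z$ by $z^*$ on the run reduces $\phi_2$ by at least $G-8\ell-2\sum_{b=b_1-1}^{b_2}R_b/W$. Optimality implies

$$\xi-\rho N\ell+2\rho\sum_{b=b_1}^{b_2}\chi_bT_b\ \ge\ \lambda\Big(G-8\ell-2\sum_{b=b_1-1}^{b_2}R_b/W\Big),\tag{9}$$

where $\xi$ is the difference of the two values of $\phi_1$ with each energy centered given $\bar y$.

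Fix the run and the values $e_{b_1-1},\dots,e_{b_2}$. Given $\bar y$, the variable $\xi$ is a signed sum of at most $6\ell NW$ independent centered exponentials of scale at most $2$. Hence $\mathbb E[e^{\tau\xi}\mid\bar y]\le e^{2\ell}$. By Eq. (8) and Markov's inequality, Eq. (9) has probability at most $3^{\ell+1}e^{(18-\Theta)\ell-2G}$.

A given block lies in at most $\ell$ intervals of length $\ell$, and on a run we have $|e_b|\le2+G$. The sum of $(2+G)e^{-2G}$ over all sequences $e$ with $|e_{b_1-1}|\le2$ is at most $10\cdot3^\ell$. Therefore

$$\mathbb E|e_b|\le2+30\sum_{\ell\ge1}\ell\,(9e^{-7})^\ell\le C .$$

Each note of block $b$ has error at most $W(|e_b|+1)+R_b$. Leftover notes have an additional expected error $O(\sqrt N)$. So the risk is $O(W)$. ∎

**Proof of Corollary 2.** Let $t=C\rho^{-2}/\beta$. By Thm. 1 and Markov's inequality, some $f_j$ with $j\le J$ has cost above $t$ with probability at most $\beta$. By Hoeffding's inequality, with probability at least $1-\delta$ all $J$ empirical frequencies of exceeding $t$ are within $\beta$ of their means. The selected threshold is then at most $t$. So the selected function exceeds $t$ with empirical frequency at most $2\beta$, and with probability at most $3\beta$. ∎

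**Proof of Theorem 3.** Let $N=\lfloor\epsilon\rho^{-4}\rfloor$ for a small constant $\epsilon\le1/4$, and take $\rho$ small enough that $N$ is large. We first show that a stretch of $N$ notes is nearly indistinguishable from silence, even when its endpoints are known.

Its duration $M$ satisfies $|M-N/q|\le N^{2/3}$ with probability tending to one. Given such an $M$, its path is uniform among the lattice paths with the given endpoints. Let $O$ be the number of common vertices of two independent copies of this path. The likelihood ratio of one energy has second moment $(1-\rho^2)^{-1}$ under noise. So the $\chi^2$ divergence of the stretch from pure noise equals $\mathbb E(1-\rho^2)^{-O}-1$.

By the local limit theorem, each half of the path has bounded density with respect to a walk with independent steps that are vertical with probability $(N-1)/(M-1)$. Two such walks meet $O(\sqrt N)$ times in expectation from any starting positions. By the Markov property, the number of their meetings has an exponential tail at scale $\sqrt N$. Cauchy–Schwarz for the two halves gives $\mathbb Ee^{cO/\sqrt N}\le C$. By Jensen's inequality, the divergence is at most $e^{C\rho^2\sqrt N}-1$, which is small when $\epsilon$ is small.

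Now fix $N\le i\le k-N$, and reveal every $y_{i'}$ with $|i'-i|\ge N$. Consider the modified model in which notes $i-N,\dots,i+N-1$ add no energy. Apply the preceding bound to the two stretches on either side of $y_i$. The joint law of the revealed times, $y_i$ and $\bar{\mathbf x}$ changes by at most $1/4$ in total variation.

In the modified model, $\bar{\mathbf x}$ is independent of $y_i$ given the revealed times. By the local limit theorem, with probability at least $3/4$ every conditional atom of $y_i$ is at most $C/\sqrt N$. So any prediction errs by at least $c\sqrt N$ with probability at least $1/2$. In the original model this probability is at least $1/4$. The argument applies to at least half of the notes, and the risk is at least $c\sqrt N\ge c\rho^{-2}$. ∎

## 8. FUTURE WORK

We have not optimized the exponent $1/200$, and we prove no upper bound on the Viterbi risk. The prediction for a straight defect recalled in [14] suggests that the risk on long pieces is $\exp(\Theta(1/\rho))$.

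Our proof of Thm. 4 uses the exact stationary laws of exponential last passage percolation. It does not cover repeated pitches, Gaussian mixture emissions, or the Markov tempo variable of [15]. We expect the gap to persist for other light-tailed emissions when the timing errors form a random walk. It would also be useful to know whether temporal smoothing is necessary, or whether single-frame features with a suitable duration penalty can attain polynomial risk.
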